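# LIST INTERPOLATION OF SPARSE POLYNOMIALS OVER GF(2) BELOW THE CRITICAL RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roth and Benedek showed that an $n$-variable polynomial over $GF(2)$ with at most $t$ monomials is determined by its values on the Hamming ball of radius $1+\lfloor\log_2 t\rfloor$ around the all-one point, and that no smaller ball will do. We ask how much a smaller ball reveals. For every fixed $t$ and every radius $r\ge 2$, the largest number of $t$-sparse polynomials with the same values on the ball is shown to be $\Theta(2^{\lambda n})$ for an explicit integer $\lambda=\lambda(t,r)$. This integer is at most $(r+2)t/2^{r+1}$, with equality when $2^{r+1}$ divides $t$. The result gives, up to a constant factor, the list size of the Reed-Muller code of order $n-r-1$ at every fixed decoding radius, and the number of its codewords up to every fixed weight. The main step is to find, for all $t$ and $r\geq 2$, exactly how much $t$ points can contribute to the affine rank of the support of a codeword.

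**Key words.** Sparse interpolation; list decoding; Reed-Muller codes; weight distribution; products of codes.

**AMS(MOS) subject classifications.** 41A05, 05D05, 94B35, 94B65.

**Abbreviated title.** List interpolation of sparse polynomials.

## I. INTRODUCTION

Every Boolean function $f:\{0,1\}^n\to\{0,1\}$ has a unique expansion over $GF(2)$ of the form

$$f(x_1,\dots,x_n)=\sum_{\mathbf y\in X}x_1^{y_1}x_2^{y_2}\cdots x_n^{y_n},\qquad X\subseteq\{0,1\}^n. \tag{1}$$

We call $X$ the *exponent set* of $f$, and say that $f$ is *$t$-sparse* if $|X|\le t$. Let $S(n,r)$ be the ball of all binary $n$-tuples with at most $r$ zeros. Roth and Benedek [14], and independently Clausen et al. [2], proved that the values on $S(n,r)$ tell all $t$-sparse functions apart once $r$ reaches the *critical radius* $1+\lfloor\log_2t\rfloor$, and that every point of this ball is needed.

The critical ball has about $n^{1+\lfloor\log_2t\rfloor}$ points, so one may have to stop at a smaller radius. This leads to the problem of *list interpolation*: How many $t$-sparse functions can take the same values on $S(n,r)$? Denote the maximum by $M(n,t,r)$. A $t$-sparse function is specified by about $tn$ bits, and $\log_2M(n,t,r)$ is the number of bits that the ball leaves open in the worst case.

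The same quantity arises in coding theory. As observed in [14], the values on $S(n,r)$ form a syndrome for the Reed-Muller code of length $2^n$ and order $n-r-1$, whose minimum distance is $d=2^{r+1}$. Thus $M(n,t,r)$ is the list size of this code at decoding radius $t$. The number $M_0(n,t,r)$ of $t$-sparse functions that vanish on $S(n,r)$ is the number of codewords of weight at most $t$. Section II recalls this correspondence.

In Section III we show that $M(n,t,r)=\Theta(2^{\lambda(t,r)n})$ for all fixed $t$ and $r\ge2$, with a closed formula for $\lambda(t,r)$, and we obtain the order of $M_0(n,t,r)$ as well (Theorem 3.1). When $d$ divides $t$, the fraction of bits left open is $(r+2)/2^{r+1}$, that is, $\frac12,\frac5{16},\frac3{16},\frac7{64},\dots$ for $r=2,3,4,5,\dots$. Each new layer of the ball therefore removes close to half of the remaining uncertainty. For such $t$ and $r\ge3$ we also find the leading constant (Theorem 3.2).

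Earlier exact results for general $r$ rest on classifying codewords, which was done for weights below $2d$ by Kasami and Tokura [7], and below $2.5d$ by Kasami, Tokura and Azumi [8]. The affine ranks of such codewords are studied in [4] and, for $r=3$, in [12]. Gopalan, Klivans and Zuckerman [6] bound the list size at radii below $d$. The bounds of Kaufman, Lovett and Porat [9] and of Abbe, Shpilka and Wigderson [1] reach larger weights, but they are aimed at other ranges of the parameters and do not give the exponent for fixed $t$ and $r$.

Our counts follow from an extremal result (Theorem 3.3), which is proved in Section IV. Its simplest case says that a set of $t$ points of $GF(2)^n$ on which every polynomial of degree at most $r$ sums to zero has affine rank at most $\lambda(t,r)\le(r+2)t/2^{r+1}$. For $r=2$ the last bound is the familiar one for self-orthogonal codes. For large $r$, a lemma of Gishboliner, Sudakov and Tomon [5, Lemma 13] gives $O(t/\log r)$, and Kneser's theorem for codes [11] can be used to get $O(t/r)$. We know of no better published bound that holds for all $t$. Ward's bound [15] gives $O(rt/2^r)$, but it requires every affine function to have weight divisible by $2^r$ on the set, which is a much stronger hypothesis.

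Finally, in Section V we suppose that a set of candidate monomials is known in advance. We give a sharp lower bound on the number of their coefficients that the ball determines.

## II. BACKGROUND AND BASIC RESULTS

We identify $\{0,1\}^n$ with $GF(2)^n$. A set $X\subseteq\{0,1\}^n$ is *$r$-null* if $\sum_{\mathbf y\in X}p(\mathbf y)=0$ for every polynomial $p$ of degree at most $r$. The $r$-null sets are the supports of the codewords of the Reed-Muller code of order $n-r-1$ [10, Ch. 13]. They are closed under symmetric difference and under injective affine maps.

**Lemma 2.1.** [14]. *Two functions agree on $S(n,r)$ if and only if the symmetric difference of their exponent sets is $r$-null.*

**Proof.** At the point whose zeros are in the positions $J$, the function (1) has the value $\sum_{\mathbf y\in X}\prod_{j\in J}(1+y_j)$. The products with $|J|\le r$ span the polynomials of degree at most $r$. □

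The next lemma is the only substantial outside result that we use.

**Lemma 2.2.** [7][10, Ch. 13]. *Let $r\ge1$. A nonempty $r$-null set has at least $2^{r+1}$ points. The $r$-null sets of this size are the affine subspaces of dimension $r+1$, and every other nonempty $r$-null set has at least $3\cdot2^r$ points.*

Write $\langle X\rangle$ for the affine span of $X$, with $\langle\emptyset\rangle=\emptyset$. The *rank* $\operatorname{rk}X$ is the rank of the vectors $(1,\mathbf y)$, $\mathbf y\in X$. It equals the dimension of the space of restrictions of affine functions to $X$. The rank of $X$ *relative to* $X_0$ is

$$\operatorname{rk}(X\mid X_0)\triangleq\operatorname{rk}(X\cup X_0)-\operatorname{rk}X_0 .$$

Several sets are *independent* if the rank of their union is the sum of their ranks. Independent sets are pairwise disjoint.

**Remark 2.1.** The ball $S(n,0)$ reveals only the parity of the number of monomials, and $S(n,1)$ adds only the sum of their exponent vectors. Hence, for fixed $t$, we have $M(n,t,0)=\Theta(2^{tn})$ and $M(n,t,1)=\Theta(2^{(t-1)n})$.

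From now on $r\ge2$ and $d\triangleq2^{r+1}$. A *block* is an affine subspace of dimension $r+1$. It has $d$ points and rank $r+2$.

## III. THE NUMBER OF INTERPOLATING FUNCTIONS

Write $t=qd+\rho$ with $0\le\rho<d$, and define

$$\lambda(t,r)\triangleq(r+2)q+\begin{cases}r+1-\lceil\log_2(d-\rho)\rceil&\text{if } q=0,\\[2pt] r+1-\big\lceil\log_2\lceil (d-\rho)/2\rceil\big\rceil&\text{if } q\ge1\text{ and }\rho\ge d/2-\min(q,2),\\[2pt] 0&\text{otherwise.}\end{cases}\tag{2}$$

For instance, when $r=3$ the values of $\lambda$ are first reached as follows.

| $\lambda(t,3)$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| least $t$ | 8 | 12 | 14 | 15 | 16 | 23 | 24 | 28 | 30 | 32 | 38 | 40 | 44 | 46 | 48 |

Note that $\lambda(t,r)=0$ exactly when $t<2^r$, which is the range of unique interpolation.

**Theorem 3.1.** *Let $r\ge2$, $t\ge1$, $n\ge2t$ and $\lambda=\lambda(t,r)$. Then*

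$$(2t)^{-\lambda}\cdot2^{\lambda n}\;\le\;M(n,t,r)\;\le\;4^{t^2}\cdot2^{\lambda n}.$$

*The same bounds hold for $M_0(n,t,r)$ whenever $t\ge d$ and $t\ne3d/2-1$.*

The excluded values of $M_0$ are given by Lemma 2.2. We have $M_0=1$ for $t<d$, and $M_0$ takes the same value at $t=3d/2-1$ as at $t=d$.

**Theorem 3.2.** *Fix $r\ge3$ and $q\ge1$, and let $N$ be the number of blocks in $\{0,1\}^n$. As $n\to\infty$, both $M(n,qd,r)$ and $M_0(n,qd,r)$ are $(1+o(1))\,N^q/q!$.*

Both theorems are consequences of the following bound, which places no restriction on the relative sizes of $n$, $t$ and $r$.

**Theorem 3.3.** *Let $r\ge2$, let $X\subseteq\{0,1\}^n$ be $r$-null, and let $X_0\subseteq\{0,1\}^n$ satisfy $|X\setminus X_0|\le t$.*

*(i) We have $\operatorname{rk}(X\mid X_0)\le\lambda(t,r)$.*

*(ii) If $r\ge3$, $t=qd$, and equality holds in (i), then $X\setminus\langle X_0\rangle$ is a disjoint union of $q$ blocks.*

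Its proof occupies Section IV. Here we show that it is sharp for every $t$ and $r$, and then derive the two counts.

**Lemma 3.1.** *For $n\ge2t$ there exist an $r$-null set $X\subseteq\{0,1\}^n$ and a subset $X_0\subseteq X$ such that $|X|\le2t$, $|X\setminus X_0|\le t$ and $\operatorname{rk}(X\mid X_0)=\lambda(t,r)$. If $t\ge d$ and $t\ne3d/2-1$, then $X_0$ can be taken empty.*

**Proof.** A set of at most $2t$ points spans a space of dimension less than $2t$. We may therefore build $X$ in any dimension and embed it afterwards.

For $0\le j\le r-1$, let $G_j$ be the symmetric difference of two blocks that meet in an affine subspace of dimension $j$ (these sets appear in [7]). More than half of each block survives, so

$$|G_j|=2d-2^{j+1},\qquad \operatorname{rk}G_j=2(r+2)-(j+1).$$

Next, take a block that meets $\langle G_{r-1}\rangle$ in a single point, this point lying in $G_{r-1}$. Let $G^*$ be the symmetric difference of that block and $G_{r-1}$. Each point of an $r$-null set lies in the affine span of the others, so

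$$|G^*|=5d/2-2,\qquad\operatorname{rk}G^*=2(r+2)+1.$$

The required sets are now as follows.

- For $t<d/2$, let $X=X_0=\emptyset$.
- For $d/2\le t<d$, let $X$ be a block and $X_0$ an affine subspace of it of dimension $\lceil\log_2(d-t)\rceil$.
- For $t=3d/2-1$, let $X=G_{r-1}$ and let $X_0$ consist of one of its points.

In the remaining cases $q\ge1$, $X_0=\emptyset$, and $X$ is a union of independent sets.

- For $\rho\ge d/2$, use $q-1$ blocks and $G_j$ with $j=\big\lceil\log_2\lceil(d-\rho)/2\rceil\big\rceil$.
- For $q\ge2$ and $d/2-2\le\rho<d/2$, use $q-2$ blocks and $G^*$.
- For $\rho<d/2-\min(q,2)$, use $q$ blocks.

In each case the size conditions hold and the relative rank is given by (2). □

**Lemma 3.2.** *Let $|X_0|\le t$ and $0\le k\le t$. At most $4^{t^2}2^{kn}$ sets $X_1\subseteq\{0,1\}^n$ satisfy $|X_1|\le t$ and $\operatorname{rk}(X_1\mid X_0)\le k$.*

**Proof.** Such a set lies in the affine span of $X_0$ and $k$ further points, and these points can be chosen in $2^{kn}$ ways. The span has at most $2^{2t-1}$ points, hence at most $(2^{2t-1}+1)^t\le4^{t^2}$ subsets of size at most $t$. □

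**Proof of Theorem 3.1.** Consider all $t$-sparse functions with given values on $S(n,r)$. Let $X_0$ be the exponent set of a fixed one, and $X_1$ that of an arbitrary one. Their symmetric difference is $r$-null by Lemma 2.1, so Theorem 3.3 gives $\operatorname{rk}(X_1\mid X_0)\le\lambda$. Lemma 3.1 shows that $\lambda\le t$, and the upper bound follows from Lemma 3.2.

For the lower bound, take $X$ and $X_0$ from Lemma 3.1. Extend an affine basis of $X_0$ to one of $X$ by $\lambda$ points of $X\setminus X_0$. An injective affine map $\varphi:\langle X\rangle\to\{0,1\}^n$ that fixes $X_0$ pointwise is specified by choosing the images of these $\lambda$ points in turn, with at least $2^{n-1}$ choices for each. A given set $\varphi(X\setminus X_0)$ arises from at most $t^\lambda$ maps.

Since $\varphi(X)$ is $r$-null, the function with exponent set $\varphi(X\setminus X_0)$ agrees on $S(n,r)$ with the function whose exponent set is $X_0$. We thus obtain at least $(2^{n-1}/t)^\lambda$ functions, all $t$-sparse, with the same values on the ball. These values are zero when $X_0=\emptyset$. □

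**Proof of Theorem 3.2.** Here $t=qd$, $\lambda=(r+2)q$ and $N^q=\Theta(2^{\lambda n})$. In the upper-bound argument above, only $O(2^{(\lambda-1)n})$ sets $X_1$ have $\operatorname{rk}(X_1\mid X_0)<\lambda$. By Theorem 3.3(ii), every other $X_1$ is a disjoint union of $q$ blocks. Hence $M_0\le M\le(1+o(1))N^q/q!$.

Conversely, $(r+2)q$ random points are affinely independent with probability $1-o(1)$, so $(1-o(1))N^q$ ordered $q$-tuples of blocks are independent. The union of such a tuple is $r$-null, and it determines the tuple up to order. Indeed, by independence, the sum of three distinct points of the union lies in the union if and only if all three belong to the same block. Therefore $M_0\ge(1-o(1))N^q/q!$. □

## IV. THE RANK OF A NULL SET

We now prove Theorem 3.3. Let $Y\triangleq X\setminus\langle X_0\rangle$ and $k\triangleq\operatorname{rk}(X\mid X_0)$. Then $|Y|\le t$, and we may assume that $Y$ is nonempty.

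Let $D_0$ be the binary space of restrictions to $Y$ of the affine functions that vanish on $X_0$. It is isomorphic to the kernel of the map that restricts affine functions from $X\cup X_0$ to $X_0$, so $\dim D_0=k$. No point of $Y$ is a common zero of $D_0$. Since $X$ is $r$-null,

$$\sum_{\mathbf y\in Y}a(\mathbf y)\,p(\mathbf y)=0\qquad\text{for } a\in D_0\text{ and }\deg p\le r-1. \tag{3}$$

The idea is to multiply $D_0$ by powers of a single affine function with indeterminate coefficients. In characteristic 2 the square of an affine function is again affine, so (3) applies to exponentially many powers. Doubling the number of powers doubles the dimension of the resulting space, up to a loss that we shall bound. On the other hand, the space stays self-orthogonal, so its dimension cannot exceed $|Y|/2$.

Let $K=GF(2)(\xi_0,\dots,\xi_n)$ be a field of rational functions. We work in the algebra $K^Y$ of functions from $Y$ to $K$, and spans and dimensions are taken over $K$. The product of two subspaces is the span of the pointwise products of their elements. Regard $y_0\triangleq1$ and the coordinates $y_1,\dots,y_n$ as elements of $K^Y$. Let $C$ be their span, and let $D\subseteq C$ be the span of $D_0$. Put

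$$c\triangleq\xi_0y_0+\xi_1y_1+\dots+\xi_ny_n,$$

and for $m\ge1$ define

$$P_m\triangleq\operatorname{span}\{1,c,\dots,c^{m-1}\},\qquad V_m\triangleq DP_m,\qquad U_m\triangleq\{u\in K^Y\mid uC\subseteq V_m\}.$$

We have $\dim V_1=k$ and $V_mP_l=V_{m+l-1}$. Since $1\in C$ and $D\subseteq C$,

$$U_m\subseteq V_m\qquad\text{and}\qquad U_mV_l\subseteq V_{m+l-1}. \tag{4}$$

Call $u\in K^Y$ *zero-sum* if $\sum_{\mathbf y\in Y}u(\mathbf y)=0$, and call a subspace zero-sum if all its elements are. Orthogonality refers to the nondegenerate form $\sum_{\mathbf y\in Y}u(\mathbf y)v(\mathbf y)$. Finally, set $h\triangleq d/2-1=2^r-1$.

**Lemma 4.1.** *(i) The spaces $V_h$ and $CV_{d/4-1}$ are zero-sum.*

*(ii) If $u\in K^Y$ and $uV_{h+1}\subseteq V_h$, then $u=0$.*

*(iii) If $E\subseteq Y$ and $\sum_{\mathbf y\in E}c(\mathbf y)^h=0$, then $E$ is $r$-null.*

**Proof.** (i) For every $e\ge0$,

$$c^{2^e}=\sum_{j=0}^n\xi_j^{2^e}y_j\in C. \tag{5}$$

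Hence $c^i$ is a product of $w$ elements of $C$, where $w$ is the number of ones in the binary expansion of $i$. This number is at most $r-1$ for $i\le2^r-2$, and at most $r-2$ for $i\le2^{r-1}-2$. Both spaces therefore lie in $DC^{r-1}$, which is zero-sum by (3).

(ii) Suppose that $u(\mathbf y)\ne0$, and let $\delta$ be the indicator of the point $\mathbf y$. The function $c$ takes distinct values on $Y$, so $\delta$ is a polynomial in $c$. As some element of $D$ is nonzero at $\mathbf y$, we have $\delta\in V_l$ for some $l$. Take the least such $l$. Since $\delta$ is not zero-sum, (i) gives $l\ge h+1$. But then

$$u(\mathbf y)\,\delta=u\delta\in uV_{h+1}P_{l-h}\subseteq V_hP_{l-h}=V_{l-1},$$

contrary to the choice of $l$.

(iii) By (5),

$$c^h=\sum_{j_0,\dots,j_{r-1}}\xi_{j_0}\,\xi_{j_1}^2\cdots\xi_{j_{r-1}}^{2^{r-1}}\cdot y_{j_0}y_{j_1}\cdots y_{j_{r-1}}.$$

By the uniqueness of binary expansions, distinct index sequences give distinct monomials in the $\xi_j$. So every product $y_{j_0}\cdots y_{j_{r-1}}$ sums to zero over $E$. Since $y_0=1$, these products include all monomials of degree at most $r$. □

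The next lemma identifies the loss in doubling. Its proof is a form of Flanders' argument [3] on the kernel of a generic member of a space of matrices. Derivatives with respect to generic coefficients in characteristic 2 were used, for a different purpose, by Papadakis and Petrotou [13].

**Lemma 4.2.** *For every $m\ge1$, $\;\dim V_{2m}\ge2\dim V_m-\dim U_{2m}$.*

**Proof.** The space $V_m$ is generated by the vectors $ac^i$ with $a\in D_0$ and $0\le i<m$. Let $B$ be the span of their pointwise squares $ac^{2i}$. In characteristic 2, squaring all entries of a matrix squares all its minors, so $\dim B=\dim V_m$.

The map $(b,w)\mapsto b+cw$ takes $B\times B$ onto $B+cB=V_{2m}$, and its kernel is isomorphic to

$$W=\{w\in B\mid cw\in B\}.$$

It remains to show that $W\subseteq U_{2m}$. Let $\partial_j=\partial/\partial\xi_j$ act on $K^Y$ entry by entry. It annihilates each generator $ac^{2i}$ of $B$, so it maps $B$ into itself. Also $\partial_jc=y_j$. Hence, for $w\in W$ and $0\le j\le n$,

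$$y_jw=\partial_j(cw)+c\,\partial_jw\in B+cB=V_{2m}.$$

Thus $wC\subseteq V_{2m}$. □

We bound $\dim U_m$ by comparing it with a convex sequence of integers. The last part of the proof uses a stabilizer algebra, as in [11].

**Lemma 4.3.** *Let $2\le m\le d/8$. There exist integers $0=z_0,z_1,\dots,z_{d/2}$ with the following properties:*

*(i) the differences $z_j-z_{j-1}$ are non-decreasing, $z_m\ge\dim U_m$, and $z_{d/2}\le|Y|/2$;*

*(ii) $Y$ contains $z_1$ pairwise disjoint nonempty $r$-null sets.*

**Proof.** Let $Z\triangleq U_mP_{h-m+1}$, so that $ZC\subseteq V_h$. Define

$$Z_j\triangleq\{u\in K^Y\mid uP_{h-j+1}\subseteq Z\}\quad(0\le j\le h),\qquad Z_{h+1}\triangleq Z+cZ,$$

and let $z_j=\dim Z_j$. Then $Z_h=Z$ and $Z_m\supseteq U_m$. If $u\in Z_0$, then $uV_{h+1}\subseteq ZD\subseteq V_h$, so $z_0=0$ by Lemma 4.1(ii).

For $1\le j\le h$ we have

$$Z_j+cZ_j\subseteq Z_{j+1}\qquad\text{and}\qquad\{u\in Z_j\mid cu\in Z_j\}=Z_{j-1}.$$

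Counting dimensions as in Lemma 4.2 gives $z_{j+1}\ge2z_j-z_{j-1}$, so the differences are non-decreasing.

To finish (i), we show that $Z_{h+1}=U_mP_{d/2-m+1}$ is self-orthogonal. By Lemma 4.1(i), it suffices to prove that

$$uu'c^i\in V_h\qquad\text{for }u,u'\in U_m\text{ and }0\le i\le d-2m.$$

For $i=0$, (4) gives $uu'\in V_{2m-1}\subseteq V_h$. For $i\ge1$, write $i=2^e+i'$ with $0\le i'<2^e$, and note that $e\le r$. By (5) we have $u'c^{2^e}\in V_m$, and so (4) gives

$$uu'c^i\in V_{2m-1+i'}.$$

If $e=r$, then $i'\le d/2-2m$. If $e<r$, then $i'<d/4\le d/2-2m$. In both cases $2m-1+i'\le h$, as required.

For (ii), let $A\triangleq\{u\in K^Y\mid uCP_h\subseteq V_h\}$. This space contains $Z_1$, because $ZC\subseteq V_h$. It is closed under multiplication, because $V_h\subseteq CP_h$.

If $u\in A$ and $\alpha\ne0$, the indicator of $u^{-1}(\alpha)$ is a polynomial in $u$ without constant term, so it lies in $A$. Thus $A$ is spanned by indicators of sets. The sets whose indicators lie in $A$ are closed under intersection and difference. Hence the minimal nonempty ones are pairwise disjoint, and their indicators form a basis of $A$. There are $\dim A\ge z_1$ of them.

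If $\chi$ is the indicator of one such set, then $\chi c^h=\chi\cdot c\cdot c^{h-1}\in V_h$. The set is therefore $r$-null, by parts (i) and (iii) of Lemma 4.1. □

**Lemma 4.4.** *The space $V_{d/8}$ is self-orthogonal, and*

$$k\;\le\;\frac8d\dim V_{d/8}+\sum_{e=1}^{r-2}\frac{\dim U_{2^e}}{2^e}\;\le\;\frac{(r+2)\,|Y|}{d}. \tag{6}$$

**Proof.** We have $V_{d/8}V_{d/8}\subseteq CV_{d/4-1}$, which is zero-sum by Lemma 4.1(i). Next, Lemma 4.2 says that

$$\frac{\dim V_m}{m}\le\frac{\dim V_{2m}}{2m}+\frac{\dim U_{2m}}{2m}.$$

Summing over the powers of two $m<d/8$ gives the first inequality in (6). For the second, use $\dim V_{d/8}\le|Y|/2$, together with the bound $\dim U_m\le z_m\le(2m/d)\,z_{d/2}\le m|Y|/d$ that follows from Lemma 4.3(i). □

Together with Lemma 3.1, this proves that $\lambda(t,r)\le(r+2)t/d$. To obtain the exact bound for every $t$, we use the fact that the differences in Lemma 4.3 are integers.

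**Proof of Theorem 3.3.** (i) We follow the three cases of (2).

*Case 1: $q=0$.* Here Plotkin's averaging argument suffices. By (3), the support of each nonzero $a\in D_0$ is $(r-1)$-null, so it has at least $d/2$ points. The weights of all the elements of $D_0$ add up to $2^{k-1}|Y|$. Hence $(2^k-1)d/2\le2^{k-1}t$, that is, $k\le r+1-\log_2(d-t)$.

*Case 2: $q\ge1$ and $\rho\ge d/2-\min(q,2)$.* Let $\gamma\triangleq\lceil(d-\rho)/2\rceil$, so that $1\le\gamma\le2^r$ and $\lfloor t/2\rfloor=(q+1)d/2-\gamma$. We claim that

$$\dim U_m\le(q+1)m-\min(m,\gamma)\qquad\text{for }2\le m\le d/8. \tag{7}$$

Take the sequence of Lemma 4.3. If $z_m\le qm$, then (7) holds. Otherwise $z_m-z_{m-1}\ge q+1$, and the same is true of all later differences. Therefore

$$z_m+(q+1)(d/2-m)\le z_{d/2}\le(q+1)d/2-\gamma,$$

which again gives (7).

Substituting (7) and $\dim V_{d/8}\le\lfloor t/2\rfloor$ into (6), we obtain

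$$k\le(r+2)(q+1)-\Lambda(\gamma),\qquad\text{where}\quad\Lambda(\gamma)\triangleq\frac{\gamma}{2^{r-2}}+\sum_{e=1}^{r-2}\min\Big(1,\frac{\gamma}{2^e}\Big).$$

The function $\Lambda$ is strictly increasing, and summing the geometric series gives $\Lambda(2^j)=j+1$ for $0\le j\le r-1$. Consequently $\lceil\Lambda(\gamma)\rceil\ge\lceil\log_2\gamma\rceil+1$. As $k$ is an integer, $k\le(r+2)q+r+1-\lceil\log_2\gamma\rceil=\lambda(t,r)$.

*Case 3: $q\ge1$ and $\rho<d/2-\min(q,2)$.* We must show that $k\le(r+2)q$. There are two possibilities.

(a) Suppose that $\dim U_m\ge qm$ for some $m$ with $2\le m\le d/8$, and take the corresponding sequence of Lemma 4.3. If $z_m-z_{m-1}\ge q+1$, then

$$z_{d/2}\ge qm+(q+1)(d/2-m)\ge qd/2+3d/8>t/2,$$

which is impossible. So the first $m$ differences are all at most $q$. Their sum is at least $qm$, and hence $z_1=q$.

Thus $Y$ contains $q$ disjoint nonempty $r$-null sets. Since $|Y|<qd+d/2$, Lemma 2.2 shows that all of them are blocks. The rest of $Y$, say $Y'$, has fewer than $d/2$ points, and (3) remains true with $Y'$ in place of $Y$.

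If $Y'$ were nonempty, we could choose $a\in D_0$ that is nonzero somewhere on $Y'$. The set $\{\mathbf y\in Y'\mid a(\mathbf y)=1\}$ would then be a nonempty $(r-1)$-null set with fewer than $d/2$ points, contradicting Lemma 2.2. So $Y$ is a disjoint union of $q$ blocks, and $k\le\operatorname{rk}Y\le(r+2)q$.

(b) Suppose instead that $\dim U_m\le qm-1$ whenever $2\le m\le d/8$ (for $r=2$ this is vacuous). We have $\dim V_{d/8}\le\lfloor t/2\rfloor$ and $\sum_{e=1}^{r-2}2^{-e}=1-8/d$, so (6) gives

$$k\le(r+2)q-1+\frac8d\big(\lfloor\rho/2\rfloor+1\big). \tag{8}$$

If $\rho\le d/2-3$, the right-hand side is less than $(r+2)q+1$, and we are done.

The only other possibility is $q=1$ and $t=3d/2-2$, where (8) reads $k\le r+3$. Suppose that equality holds. Then $\dim V_{d/8}=t/2$, so $|Y|=t$ and $V_{d/8}$ is its own orthogonal complement. By Lemma 4.1(i), the space $CP_{d/8}$ is orthogonal to $V_{d/8}$, so it is contained in $V_{d/8}$ and is self-orthogonal. In other words, $C^2P_{d/4-1}$ is zero-sum.

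By (5), this last space contains $c^{d/4}\cdot c\cdot c^{d/4-2}=c^h$. Lemma 4.1(iii) now shows that $Y$ is $r$-null. But $d<|Y|<3d/2$, contradicting Lemma 2.2. Hence $k\le r+2$.

(ii) Let $r\ge3$ and $\rho=0$. Since $Y$ is nonempty, $q\ge1$ and we are in Case 3. Under (b), inequality (8) gives $k\le(r+2)q-1+8/d<(r+2)q$. Equality in (i) therefore forces (a), where $Y$ was shown to be a disjoint union of $q$ blocks. □

## V. INTERPOLATION WITH KNOWN CANDIDATE MONOMIALS

Suppose now that the exponent set of $f$ is known to lie in a given set $X$. Call $\mathbf y\in X$ *determined* if the values of every such $f$ on $S(n,r)$ decide whether the monomial with exponent $\mathbf y$ occurs in $f$. By Lemma 2.1, this means that $\mathbf y$ lies in no $r$-null subset of $X$. By linear duality, it also means that some polynomial of degree at most $r$ equals 1 at $\mathbf y$ and vanishes on the rest of $X$. In coding terms, $X$ is a set of erasures and the determined points are those that can be recovered.

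**Theorem 5.1.** *Let $r\ge2$ and $\beta\triangleq(r+2)/2^{r+1}$. Every set $X\subseteq\{0,1\}^n$ has at least*

$$\frac{\operatorname{rk}X-\beta\,|X|}{1-\beta}$$

*determined points. Equality holds for every union of independent blocks and single points.*

**Proof.** Let $X_1,\dots,X_s$ be the $r$-null subsets of $X$, with indicators $\chi_1,\dots,\chi_s$. Their union $Y$ is the set of undetermined points. We claim that $\operatorname{rk}Y\le\beta|Y|$.

The set $Y$ need not be $r$-null, so we introduce weights. Adjoin new indeterminates $\eta_1,\dots,\eta_s$ to the field $K$ of Section IV, and put $\mu=\sum_i\eta_i\chi_i$. Then $\mu$ vanishes nowhere on $Y$, and $\sum_{\mathbf y\in Y}\mu(\mathbf y)p(\mathbf y)=0$ whenever $\deg p\le r$.

Repeat Section IV for this set $Y$, with $D_0$ the space of all affine functions on $Y$, and with the weight $\mu$ inserted in the definitions of zero-sum and of orthogonality. Parts (i) and (ii) of Lemma 4.1, Lemma 4.2, Lemma 4.3(i) and Lemma 4.4 use only three facts about these notions: $DC^{r-1}$ is zero-sum, the indicator of a point is not zero-sum, and the bilinear form is nondegenerate. All three still hold, so (6) gives the claim.

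If $u=|X|-|Y|$ is the number of determined points, then

$$\operatorname{rk}X\le u+\operatorname{rk}Y\le u+\beta(|X|-u),$$

which is the stated bound. For an independent union of $q$ blocks and $v$ single points, the bound equals $v$, and no point of a block is determined. □

In particular, suppose that $\operatorname{rk}X\ge\epsilon|X|$ with $0<\epsilon\le\frac12$. A ball of radius $\log_2(1/\epsilon)+\log_2\log_2(1/\epsilon)+O(1)$ then determines at least $\frac12\operatorname{rk}X$ coefficients, however large $X$ is. Unions of independent blocks show that this radius is optimal up to the additive constant.

Two questions remain open. The bounds of Theorem 3.1 differ by a factor of $2^{O(t^2)}$, and it would be of interest to narrow this gap when $t$ grows with $n$. We also do not know the exact counterpart of Theorem 3.3 in odd characteristic, where the proof of Lemma 4.2 does not apply as it stands.
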